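\documentclass[11pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{boxeddefinition}
 {\begin{tcolorbox}[breakable,colback=black!3,colframe=black!35,boxrule=0.35pt]\begin{definition}}
 {\end{definition}\end{tcolorbox}}

\newcommand{\dd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Oc}{\mathcal E}
\newcommand{\Lw}{\mathcal L}
\newcommand{\A}{\mathcal A_\gamma^\vartheta}
\newcommand{\U}{\mathcal U}
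\newcommand{\m}{\mathsf m}
\newcommand{\tL}{\mathtt L}
\newcommand{\tE}{\mathtt E}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\newcommand{\step}[2]{\smallskip\noindent\textit{\textbf{Step #1} (#2).}}

\begin{document}

\title[The Occupation Measure as a Clock]
{The Occupation Measure as a Clock in McKean--Vlasov Games and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well one self-interacting trajectory can replace a McKean--Vlasov population over a horizon $T$, when both are optimized over the same Wasserstein-Lipschitz feedbacks. We assume unit additive noise, sufficiently strong dissipation, a compact convex control set, and Lipschitz data that see the measure only through the average of a Lipschitz function. Suppose that $d\geq5$ and that an ergodic optimal feedback can be improved, to first order, by an agent who takes the population as given. We prove that the normalized value of Path-Dependent Control then lies below that of Mean-Field Control by an amount of exact order $T^{-1/(d-2)}$. This happens already for a linear-quadratic problem in which only one coordinate is controlled or enters the cost. The reason is that a Lipschitz version of the Wiener sausage volume reads the elapsed time from the occupation measure, so that a stationary feedback can deviate shortly before the horizon. In the same setting, the order $T^{-1/(d-2)}$ is optimal for transferring equilibria between the two fixed-point games. Without interaction the value gap is $O(\sqrt{\log T/T})$ in every dimension, and no exponent larger than $1/2$ is valid in all dimensions.
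\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

By the theorem of Kesten, Spitzer and Whitman, the volume swept out by a ball carried along a Brownian path in dimension $d\geq3$ grows linearly in time. A trajectory therefore shows its age at small scales, even when its occupation measure is very close to equilibrium. It is natural to ask whether a controller who observes this measure, but not the time, can turn that information into a lower cost.

The question arises from the work of H.~Kouhkouh \cite{K}, which builds on K.~Du, Y.~Jiang, and J.~Li \cite{DJL}. There, the law in a McKean--Vlasov game or control problem is replaced by the occupation measure of one trajectory, and the two ergodic problems are shown to be equivalent. On a horizon $T$, and over a class of stationary feedbacks that are Lipschitz in the state and in the measure, values, optimizers and equilibria are transferred with an error $T^{-\bar\varepsilon/2}$, where $\bar\varepsilon<1/(d+2)$.

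The dimension enters that bound through a Wasserstein estimate, and one may expect it to disappear from the \emph{values} when the data are smooth. This is what happens for the $N$-particle approximation of Mean-Field Control \cite{DDJ}. We show that it does not happen here.

We work with unit additive noise, a compact convex control set, and Lipschitz data that depend on the measure through the average of a Lipschitz function. Let $d\geq5$, and let the dissipation dominate the interaction in the sense of \eqref{eq:weak} below. Assume that some ergodic optimal feedback is not, to first order, a Nash equilibrium. Theorem \ref{thm:main} states that the normalized law-dependent and self-interacting values satisfy
\[
 c\,T^{-1/(d-2)}\leq v_T^{\tL}-v_T^{\tE}\leq C\,T^{-1/(d-2)}
\]
for all large $T$. The gap is created by the optimization: feedbacks that see the measure only as the data do have a strictly smaller error, with an exponent independent of $d$. In a scalar linear-quadratic problem, appending uncontrolled coordinates that never enter the cost makes the exponent arbitrarily small.

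The main tool is a clock (Theorem \ref{thm:clock}). It is a function of the measure, with Lipschitz constant of order $T^{1/(d-2)}$, which returns approximately $t/T$ when applied to the occupation measure at time $t$. It works for all adapted drifts with a given moment bound, so it remains accurate inside a feedback loop. A small multiple of it lets the agent follow the social optimum for most of the horizon and deviate near the end, when the deviation has no time to alter the occupation measure.

Two further results complete the picture. For the fixed-point games, under the same conditions on the dynamics and on $d$, equilibria transfer with error $O(T^{-1/(d-2)})$. A linear example shows that this order cannot be improved, even if the feedback may be redesigned during the transfer (Theorem \ref{thm:game} and Example \ref{ex:game}). When the data do not depend on the measure, the value gap falls to $O(\sqrt{\log T/T})$. It can still exceed $T^{-1/2-8/(d-4)}$ when $d\geq21$, because the occupation measure also reveals the current state (Theorem \ref{thm:free}).

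\textbf{Section \ref{sec:setting}} fixes the framework and proves two averaging estimates. \textbf{Section \ref{sec:clock}} constructs the clock. \textbf{Section \ref{sec:control}} and \textbf{Section \ref{sec:games}} treat control problems and games, and \textbf{Section \ref{sec:free}} treats problems without interaction. Two technical lemmas are proved in \textbf{Appendix \ref{app}}.

\section{Controlled Dynamics and Frozen Costs}\label{sec:setting}

Let $W$ be a $d$-dimensional Brownian motion on a filtered space $(\Omega,\mathfrak F,(\mathfrak F_t),\mathbb P)$, with $\mathfrak F_0$ rich enough to carry the initial conditions used below. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm and $\W_p$ for the Wasserstein distance. For a process $X$, let $\Lw_t[X]$ be the law of $X_t$, and let $\Oc_t[X]:=\frac1t\int_0^t\delta_{X_s}\dd s$, with $\Oc_0[X]:=\delta_{X_0}$.

Fix $z\in\R^d$, $\gamma,\vartheta>0$, and a nonempty compact convex subset $\mathds A$ of a Euclidean space. As in \cite{K}, $\A$ is the set of maps $\alpha:\R^d\times\mathscr P_2(\R^d)\to\mathds A$ with
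\[
 |\alpha(x,\mu)-\alpha(y,\nu)|\leq\gamma|x-y|+\vartheta\,\W_2(\mu,\nu).
\]
The feedbacks that do not depend on the measure form a convex subset $\U\subset\A$.

\smallskip
\noindent\textbf{Assumptions (S).}
The diffusion matrix is the identity. There are a separable Hilbert space $H$ and a $1$-Lipschitz map $\Phi:\R^d\to H$ such that, with $\m(\mu):=\int\Phi\,\dd\mu$, the drift and the running cost are
\[
 b(x,\mu,a)=B(x,\m(\mu),a),\qquad f(x,\mu,a)=F(x,\m(\mu),a),
\]
where $B$ and $F$ are globally Lipschitz on $\R^d\times H\times\mathds A$. Moreover, for some $\lambda>0$ and $C_m,C_a\geq0$,
\begin{align*}
 \langle B(x,m,a)-B(y,m,a),x-y\rangle&\leq-(\lambda+\gamma C_a)|x-y|^2,\\
 |B(x,m,a)-B(x,m',a')|&\leq C_m|m-m'|+C_a|a-a'|,
\end{align*}
and $\kappa:=(C_m+\vartheta C_a)/\lambda<1$.

\smallskip
For $\alpha\in\A$, put $b^\alpha(x,\mu):=b(x,\mu,\alpha(x,\mu))$, and define $f^\alpha$ in the same way. These maps are Lipschitz, uniformly in $\alpha$, and
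\begin{equation}\label{eq:diss}
 \langle b^\alpha(x,\mu)-b^\alpha(y,\nu),x-y\rangle\leq-\lambda|x-y|^2+\lambda\kappa|x-y|\,\W_2(\mu,\nu).
\end{equation}
Constants $c,C>0$ may depend on $d,z,\gamma,\vartheta$ and the data, but never on the feedback, the time or the horizon.

\begin{boxeddefinition}[Finite-horizon control problems, after \cite{K}]
For $\alpha\in\A$, let $X^\alpha$ and $Y^\alpha$ start from $z$ and solve
\[
 \dd X_t^\alpha=b^\alpha(X_t^\alpha,\Lw_t[X^\alpha])\,\dd t+\dd W_t,\qquad
 \dd Y_t^\alpha=b^\alpha(Y_t^\alpha,\Oc_t[Y^\alpha])\,\dd t+\dd W_t.
\]
The normalized costs of Mean-Field Control and of Path-Dependent Control are
\[
 J_T^{\tL}(\alpha):=\frac1T\int_0^T\E f^\alpha(X_t^\alpha,\Lw_t[X^\alpha])\,\dd t,\qquad
 J_T^{\tE}(\alpha):=\frac1T\int_0^T\E f^\alpha(Y_t^\alpha,\Oc_t[Y^\alpha])\,\dd t.
\]
Their infima over $\A$ are denoted by $v_T^{\tL}$ and $v_T^{\tE}$.
\end{boxeddefinition}

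Both equations have Lipschitz coefficients and are well posed. By \eqref{eq:diss}, the first has a unique invariant law $\mu^\alpha\in\mathscr P_2(\R^d)$; see \cite[Theorem 3.1]{Wang}. Let $Z^\alpha$ be the stationary solution of $\dd Z_t=b^\alpha(Z_t,\mu^\alpha)\dd t+\dd W_t$, whose marginals equal $\mu^\alpha$. The ergodic cost and value are
\[
 \ell(\alpha):=\int f^\alpha(x,\mu^\alpha)\,\mu^\alpha(\dd x),\qquad \ell^*:=\inf_{\alpha\in\A}\ell(\alpha).
\]

For $(u,m)\in\U\times H$, two solutions of the frozen equation $\dd Z_t=B(Z_t,m,u(Z_t))\dd t+\dd W_t$ approach each other pathwise at rate $e^{-\lambda t}$. Its invariant law $\pi_{u,m}$ has second moment at most $C(1+|m|^2)$. We call
\[
 \Lambda(u,m):=\int F(x,m,u(x))\,\pi_{u,m}(\dd x)
\]
the \emph{frozen cost}. It is the ergodic cost of an agent who takes the population as given. If $\alpha\in\A$ and $u=\alpha(\cdot,\mu^\alpha)$, uniqueness of invariant laws gives
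\begin{equation}\label{eq:reduce}
 \mu^\alpha=\mu^u=\pi_{u,\m(\mu^u)},\qquad \ell(\alpha)=\ell(u)=\Lambda(u,\m(\mu^u)).
\end{equation}

\begin{lemma}[Basic estimates]\label{lem:basic}
Let Assumptions (S) hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For each $p\geq2$, the norms $\|Y_t^\alpha\|_p$ and $\|b^\alpha(Y_t^\alpha,\Oc_t[Y^\alpha])\|_p$ are bounded uniformly in $t\geq0$ and $\alpha\in\A$.
\item We have $\mu^\alpha(|\cdot|^2)\leq C$ and $\|X_t^\alpha-Z_t^\alpha\|_2\leq Ce^{-\lambda(1-\kappa)t}$. Hence
\begin{equation}\label{eq:L}
 |J_T^{\tL}(\alpha)-\ell(\alpha)|\leq C/T,\qquad |v_T^{\tL}-\ell^*|\leq C/T.
\end{equation}
\item We have $|\Lambda(u,m)-\Lambda(u',m')|\leq C(\|u-u'\|_\infty+|m-m'|)$, and $\ell^*$ is attained in $\U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\dd O_t=-O_t\dd t+\dd W_t$ with $O_0=z$, and let $V:=Y^\alpha-O$. By \eqref{eq:diss}, for almost every $t$,
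\[
 \frac{\dd}{\dd t}|V_t|\leq-\lambda|V_t|+\lambda\kappa\,\W_2(\Oc_t[Y^\alpha],\delta_0)+C(1+|O_t|).
\]
The quantity $M(t):=\sup_{s\leq t}\|Y_s^\alpha\|_p$ is finite and dominates $\|\W_2(\Oc_s[Y^\alpha],\delta_0)\|_p$ for $s\leq t$. Hence $M(t)\leq C_p+\kappa M(t)$, which bounds $M$. The drift has linear growth.

(ii) Stationarity and \eqref{eq:diss} give $2\lambda(1-\kappa)\mu^\alpha(|\cdot|^2)\leq d+C\mu^\alpha(|\cdot|)$. Since $\W_2(\Lw_t[X^\alpha],\mu^\alpha)\leq\|X_t^\alpha-Z_t^\alpha\|_2$, the exponential bound also follows from \eqref{eq:diss}. Integrating it gives \eqref{eq:L}.

(iii) Synchronous coupling yields $\lambda\W_2(\pi_{u,m},\pi_{u',m'})\leq C_a\|u-u'\|_\infty+C_m|m-m'|$, so $\Lambda$ is Lipschitz. Coupling $X^{u'}$ with $Z^u$ yields $\W_2(\mu^{u'},\mu^u)\leq C\|u'-u\|_{L^2(\mu^u)}$. Thus $\ell$ is continuous on $\U$ for locally uniform convergence, for which $\U$ is compact. We conclude by \eqref{eq:reduce}.
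\end{proof}

Along a self-interacting trajectory we use the notation
\[
 u_t:=\alpha(\cdot,\Oc_t[Y^\alpha])\in\U,\qquad m_t:=\m(\Oc_t[Y^\alpha])\in H.
\]
These quantities move much more slowly than the state, a separation of scales that underlies the theory of self-interacting diffusions \cite{BLR}. We need it with an error whose exponent does not depend on $d$.

\begin{lemma}[Averaging]\label{lem:avg}
Under Assumptions (S), for all $\alpha\in\A$ and $t\geq2$,
\[
 \big|\E f^\alpha(Y_t^\alpha,\Oc_t[Y^\alpha])-\E\Lambda(u_t,m_t)\big|\leq C\sqrt{\log t/t}.
\]
Consequently, $\big|J_T^{\tE}(\alpha)-\frac1T\int_0^T\E\Lambda(u_t,m_t)\,\dd t\big|\leq C\sqrt{\log T/T}$ for $T\geq2$.
\end{lemma}

\begin{proof}
Write $Y=Y^\alpha$ and $\Oc_t=\Oc_t[Y]$. Both expectations are bounded by Lemma \ref{lem:basic}, so we may assume that $s:=t-\lambda^{-1}\log t\geq t/2$. For $v\in[s,t]$, the measure $\Oc_v$ is a mixture of $\Oc_s$, with weight $s/v$, and of the occupation measure of $[s,v]$. Convexity of $\W_2^2$ and the moment bounds give
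\[
 \E\W_2(\Oc_v,\Oc_s)^2\leq C(v-s)/v\leq C\log t/t.
\]
Let $Z$ solve the frozen equation with parameters $(u_s,m_s)$ on $[s,t]$, with $Z_s=Y_s$. By \eqref{eq:diss},
\[
 |Y_t-Z_t|\leq\lambda\kappa\int_s^te^{-\lambda(t-v)}\W_2(\Oc_v,\Oc_s)\,\dd v.
\]
We may therefore replace $f^\alpha(Y_t,\Oc_t)$ by $f^\alpha(Z_t,\Oc_s)$, and $\Lambda(u_t,m_t)$ by $\Lambda(u_s,m_s)$, at an expected cost of $C\sqrt{\log t/t}$. Given $\mathfrak F_s$, the law of $Z_t$ is within $\W_1$-distance $Ce^{-\lambda(t-s)}(1+|Y_s|+|m_s|)$ of $\pi_{u_s,m_s}$. The remaining error is thus at most $C/t$.
\end{proof}

The next lemma measures the response of $m_t$ to a perturbation of the feedback. Set
\[
 \omega_T:=(T^{-1/2}+T^{\kappa-1})\log T.
\]

\begin{lemma}[Response of the average]\label{lem:resp}
Let Assumptions (S) hold, and let $\alpha\in\A$, $u\in\U$ and $\bar m:=\m(\mu^u)$. Suppose that $\|u_t-u\|_\infty\leq\vartheta|m_t-\bar m|+\zeta_t$ for a bounded measurable process $\zeta\geq0$. Then, for $T\geq2$,
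\[
 \frac1T\int_0^T\E|m_t-\bar m|\,\dd t\leq C\omega_T+CT^{\kappa-1}\int_1^Tt^{-1-\kappa}\int_0^t\E\zeta_s\,\dd s\,\dd t,
\]
where $C$ does not depend on $\alpha$, $u$ or $\zeta$.
\end{lemma}

\begin{proof}
Write $Y=Y^\alpha$, $Z=Z^u$ and $N(t):=\int_0^t\E|m_s-\bar m|\,\dd s$. Assumptions (S) give
\[
 \frac{\dd}{\dd t}|Y_t-Z_t|\leq-\lambda|Y_t-Z_t|+\lambda\kappa|m_t-\bar m|+C_a\zeta_t,
\]
so that $\int_0^t\E|Y_s-Z_s|\,\dd s\leq C+\kappa N(t)+C\int_0^t\E\zeta_s\,\dd s$. By contraction,
\[
 |\E[\Phi(Z_s)\mid Z_0]-\bar m|\leq Ce^{-\lambda s}(1+|Z_0|).
\]
Expanding the square in $H$, we obtain $\E|\m(\Oc_t[Z])-\bar m|^2\leq C/t$. Since $\Phi$ is $1$-Lipschitz, it follows that
\[
 tN'(t)\leq\kappa N(t)+C\sqrt t+C\int_0^t\E\zeta_s\,\dd s,\qquad t\geq1.
\]
Multiply by $t^{-1-\kappa}$ and integrate over $[1,T]$. The claim follows from $N(1)\leq C$ and $\int_1^Tt^{-1/2-\kappa}\dd t\leq(1+T^{1/2-\kappa})\log T$.
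\end{proof}

\section{Reading the Time from an Occupation Measure}\label{sec:clock}

In this section $d\geq3$. From now on we write
\[
 q:=\frac1{d-2}.
\]
For $w\in C([0,L];\R^d)$, let $V_L(w)$ be the volume of the sausage $\{y:\dist(y,w([0,L]))<1\}$. We use the classical fact \cite{Spitzer,Getoor} that
\begin{equation}\label{eq:spitzer}
 \E V_L(W)/L\longrightarrow c_d\in(0,+\infty),\qquad L\to+\infty.
\end{equation}
Approximations of this volume by regular functionals of the occupation measure appear in \cite{BCT}, where it is the quantity being controlled. Here it serves as an observation.

The heuristic is simple. The sausage of radius $r$ around a path of duration $t$ has volume close to $c_d\,t\,r^{d-2}$, as long as distant portions of the path rarely overlap. For a recurrent process on $[0,T]$, this remains true up to a small multiple of $r=T^{-q}$. A function that resolves the measure at scale $r$ should have Lipschitz constant of order $1/r$.

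Let $\mathcal Y_M$ be the class of adapted processes $Y_t=Y_0+\int_0^t\beta_s\dd s+W_t$, where $\beta$ is progressively measurable and $\sup_t\|\beta_t\|_{2d}\leq M$. Overlaps are controlled by the following density bound. Estimates of this kind are well known for Fokker--Planck equations \cite[Chapter 7]{BKRS}; a direct proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:density}
If $Y\in\mathcal Y_M$ and $0<v\leq1$, then $Y_v$ has a density bounded by $C_d(1+M)^{2d}v^{-d/2}$.
\end{lemma}

Applying the lemma to $Y_\cdot-Y_s$ on the interval $[s\vee(t-1),t]$, we get
\begin{equation}\label{eq:collision}
 \mathbb P(|Y_t-Y_s|\leq\rho)\leq C_{d,M}\,\rho^d\big(1+(t-s)^{-d/2}\big),\qquad s<t,\quad\rho>0.
\end{equation}

\begin{theorem}[A Lipschitz clock]\label{thm:clock}
Let $d\geq3$, $M\geq0$ and $\epsilon>0$. There exist $C_\epsilon,T_\epsilon>0$, depending only on $d,M,\epsilon$, and maps $\tau_T:\mathscr P_2(\R^d)\to[0,+\infty)$ such that, for all $T\geq T_\epsilon$,
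\begin{gather}
 |\tau_T(\nu)-\tau_T(\nu')|\leq C_\epsilon T^q\,\W_1(\nu,\nu'),\qquad \nu,\nu'\in\mathscr P_2(\R^d),\label{eq:clocklip}\\
 \sup_{Y\in\mathcal Y_M}\ \sup_{0<t\leq T}\ \E\Big|\tau_T(\Oc_t[Y])-\frac tT\Big|\leq\epsilon.\label{eq:clock}
\end{gather}
\end{theorem}

\begin{proof}
\step{1}{Construction}
Let $\phi(x):=(1-|x|)^+$ and
\[
 V_{L,K}(w):=\int_{\R^d}1\wedge\Big(K\int_0^L\phi(w_s-y)\,\dd s\Big)\dd y.
\]
The inner integral is positive exactly on the sausage, so $V_{L,K}\uparrow V_L$ as $K\to+\infty$. For integer $L$, every point of the sausage belongs to the sausage of one of the $L$ unit pieces of the path. Comparing the integrands at that point gives
\[
 \E(V_L-V_{L,K})(W)\leq L\,\E(V_1-V_{1,K})(W).
\]
Fix $\delta>0$. Using \eqref{eq:spitzer}, choose first $K$, then an integer $L$, and then $\varrho>0$, so that
\begin{equation}\label{eq:choices}
 \E(V_1-V_{1,K})(W)\leq\delta,\qquad
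 \Big|\frac{\E V_L(W)}L-c_d\Big|\leq\delta,\qquad
 K^2\big(L^{-1/2}+\varrho^{d-2}\big)\leq\delta.
\end{equation}
With $r:=\varrho T^{-q}$, define $\tau_T:=D/c_d$, where
\[
 D(\nu):=\frac{r^{2-d}}T\int_{\R^d}1\wedge\Big(\frac{KT}{r^2}\int\phi\Big(\frac{x-y}r\Big)\nu(\dd x)\Big)\dd y.
\]
We have $\int|\phi(\frac{x-y}r)-\phi(\frac{x'-y}r)|\,\dd y\leq r^{d-1}\|\nabla\phi\|_{L^1}|x-x'|$. Integrating against a coupling of $\nu$ and $\nu'$ gives $|D(\nu)-D(\nu')|\leq K\|\nabla\phi\|_{L^1}r^{-1}\W_1(\nu,\nu')$, which is \eqref{eq:clocklip}.

\step{2}{Decomposition into blocks}
Fix $Y\in\mathcal Y_M$ and $0<t\leq T$. Put $t_i:=iLr^2$, $I_i:=[t_{i-1},t_i]$, $N:=T/(Lr^2)$ and $n:=\lfloor t/(Lr^2)\rfloor$. Define
\[
 w^i_s:=\frac{Y_{t_{i-1}+r^2s}-Y_{t_{i-1}}}r\quad(0\leq s\leq L),\qquad
 \psi_i(y):=1\wedge\Big(\frac K{r^2}\int_{I_i}\phi\Big(\frac{Y_s-y}r\Big)\dd s\Big).
\]
Then $\int\psi_i\,\dd y=r^dV_{L,K}(w^i)$. The integrand of $D(\Oc_t[Y])$ is at most one and vanishes outside the $r$-neighborhood of $Y([0,t])$. Since $T/t\geq1$, it is at least
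\[
 1\wedge\sum_{i\leq n}\psi_i\ \geq\ 1-\prod_{i\leq n}(1-\psi_i)\ \geq\ \sum_{i\leq n}\psi_i-\sum_{i<j\leq n}\psi_i\psi_j.
\]
With $R:=r^{2-d}T^{-1}\sum_{i<j\leq n}\int\psi_i\psi_j\,\dd y$, we conclude that
\begin{equation}\label{eq:sandwich}
 \frac1{NL}\sum_{i\leq n}V_{L,K}(w^i)-R\ \leq\ D(\Oc_t[Y])\ \leq\ \frac1{NL}\sum_{i\leq n+1}V_L(w^i).
\end{equation}

\step{3}{Law of large numbers}
Define $W^i$ from $W$ as $w^i$ was defined from $Y$. The $W^i$ are independent Brownian paths, and $\|\sup_s|w_s^i-W_s^i|\|_{2d}\leq MLr$, which tends to zero as $T\to+\infty$.

Let $\Xi$ be $V_L$ or $V_{L,K}$. By dominated convergence, $\Xi$ is continuous for the uniform norm. For $V_L$, this uses that the positive level sets of a distance function are Lebesgue-null: its gradient has norm one almost everywhere on them, and also vanishes almost everywhere on each level set. Hence $\Xi(w^i)-\Xi(W^i)\to0$ in probability, uniformly in $i$ and $Y$. Since $\Xi(w)\leq C(1+\|w\|_\infty)^d$, these differences are bounded in $L^2$, so they tend to zero in $L^1$. Chebyshev's inequality for the independent variables $\Xi(W^i)$ now gives, for $n'\in\{n,n+1\}$,
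\begin{equation}\label{eq:lln}
 \E\Big|\frac1{NL}\sum_{i\leq n'}\Xi(w^i)-\frac tT\,\frac{\E\,\Xi(W)}L\Big|\longrightarrow0,\qquad T\to+\infty,
\end{equation}
uniformly in $t$ and $Y$.

\step{4}{Overlaps}
In this step $C$ depends only on $d$ and $M$. Removing the truncation from $\psi_i$ and $\psi_j$ gives
\[
 \E R\leq\frac{CK^2}{Tr^2}\sum_{i<j\leq n}\int_{I_i}\int_{I_j}\mathbb P(|Y_v-Y_s|\leq2r)\,\dd v\,\dd s.
\]
By \eqref{eq:collision}, the probability is at most $Cr^d+C(1\wedge h^{-d/2})$, where $v-s=r^2h$. For given $i$ and $h$, the times $s\in I_i$ for which $s+r^2h$ lies in a later block have measure at most $r^2(h\wedge L)$. Therefore
\[
 \E R\leq\frac{CK^2}{Tr^2}\Big(T^2r^d+Nr^4\int_0^\infty(h\wedge L)(1\wedge h^{-3/2})\,\dd h\Big)
 \leq CK^2\big(\varrho^{d-2}+L^{-1/2}\big)\leq C\delta.
\]
Together with \eqref{eq:choices}--\eqref{eq:lln}, this shows that $\E|D(\Oc_t[Y])-c_d\,t/T|\leq(3+C)\delta+o(1)$, uniformly in $t$ and $Y$. Taking $\delta$ small and then $T$ large proves \eqref{eq:clock}.
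\end{proof}

\section{The Exact Order of the Value Gap in Mean-Field Control}\label{sec:control}

For $N$-particle control on the torus, the values converge at rate $N^{-1/2}$ in every dimension once the data are regular enough \cite{DDJ}. Dimension-dependent rates appear when the data are merely Wasserstein-Lipschitz; see \cite{Munoz}. In the present problem, too, a cost such as $\W_2(\mu,\mu^*)$ would inherit the slow convergence of occupation measures directly. Assumptions (S) are designed to exclude this mechanism, as Proposition \ref{prop:moment} below confirms.

The quantitative condition that we need on the dimension and the interaction is
\begin{equation}\label{eq:weak}
 d\geq5,\qquad \kappa^2<1-2q=\frac{d-4}{d-2}.
\end{equation}
It holds in all dimensions $d\geq5$ if $\kappa\leq1/2$. It implies $q<1/2$ and $q<1-\kappa$, so that $\omega_T=o(T^{-q})$.

\subsection{Upper bounds}

The occupation measure of a symmetric diffusion on a compact manifold of dimension $d\geq5$ converges at rate $t^{-q}$ \cite{WZ}. On $\R^d$, the general estimates of \cite{PP,SWWZ} reach the exponent $1/d$, or any smaller one, and slower rates for self-interacting dynamics are given in \cite{DJL,CP}. To match our lower bound we need the exponent $q$, uniformly in the feedback. The proof, in Appendix \ref{app}, combines the dyadic method of \cite{DSS,FG} with transport-entropy inequalities.

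\begin{lemma}\label{lem:frozen}
Under Assumptions (S) with $d\geq5$, we have $\|\W_2(\Oc_t[Z^\alpha],\mu^\alpha)\|_2\leq Ct^{-q}$ for all $t>0$ and $\alpha\in\A$.
\end{lemma}

\begin{proposition}[Uniform comparison]\label{prop:upper}
Assume (S) and \eqref{eq:weak}. For all $t>0$ and $\alpha\in\A$,
\begin{gather}
 \E\W_2(\Oc_t[Y^\alpha],\mu^\alpha)^2+\frac1t\int_0^t\E|Y_s^\alpha-Z_s^\alpha|^2\dd s\leq Ct^{-2q},\label{eq:traj}\\
 \big|\E f^\alpha(Y_t^\alpha,\Oc_t[Y^\alpha])-\ell(\alpha)\big|\leq Ct^{-q}.\label{eq:inst}
\end{gather}
In particular, $|J_T^{\tL}(\alpha)-J_T^{\tE}(\alpha)|\leq CT^{-q}$ for $T\geq1$.
\end{proposition}

\begin{proof}
We compare $Y^\alpha$ with the frozen process, as in \cite{DJL,K}. Put $h(t):=\E|Y_t^\alpha-Z_t^\alpha|^2$, which is bounded, and $w(t):=\E\W_2(\Oc_t[Y^\alpha],\mu^\alpha)^2$. Choose $\iota>0$ with $(1+\iota)\kappa^2<1-2q$. Inequality \eqref{eq:diss} gives $h'\leq-\lambda h+\lambda\kappa^2w$. Coupling $Y_s^\alpha$ with $Z_s^\alpha$ for $s\leq t$ and using Lemma \ref{lem:frozen} gives
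\[
 w(t)\leq\frac{1+\iota}t\int_0^th(s)\,\dd s+Ct^{-2q}.
\]
Let $S(t):=\sup_{0<s\leq t}s^{2q-1}\int_0^sh$. It is finite, and $S(1)\leq C$. Integration of the differential inequality yields
\[
 \int_0^th\leq C+\frac{(1+\iota)\kappa^2}{1-2q}\,S(t)\,t^{1-2q}+Ct^{1-2q}.
\]
Thus $S(t)\leq C+\frac{(1+\iota)\kappa^2}{1-2q}S(t)$, so $S$ is bounded and \eqref{eq:traj} follows. By \eqref{eq:reduce} and Lemma \ref{lem:basic}(iii), $|\Lambda(u_t,m_t)-\ell(\alpha)|\leq C\W_2(\Oc_t[Y^\alpha],\mu^\alpha)$. Lemma \ref{lem:avg} then gives \eqref{eq:inst} for $t\geq2$, and the moment bounds cover $t<2$. The last claim follows from \eqref{eq:inst} and \eqref{eq:L}.
\end{proof}

\begin{proposition}[Feedbacks that observe only the average]\label{prop:moment}
Assume (S), in any dimension. Let $\alpha\in\A$ satisfy $|\alpha(x,\mu)-\alpha(x,\nu)|\leq\vartheta|\m(\mu)-\m(\nu)|$ for all $x,\mu,\nu$. Then $|J_T^{\tL}(\alpha)-J_T^{\tE}(\alpha)|\leq C\omega_T$ for $T\geq2$.
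\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:resp} with $u=\alpha(\cdot,\mu^\alpha)$ and $\zeta=0$. Since $|\Lambda(u_t,m_t)-\ell(\alpha)|\leq C|m_t-\bar m|$, the claim follows from Lemma \ref{lem:avg} and \eqref{eq:L}.
\end{proof}

\subsection{The lower bound}\leavevmode

\smallskip
\noindent\textbf{Assumption (N).}
There exist $u^*,\bar u\in\U$, $\mathfrak g>0$ and $s_0\in(0,1]$ such that $\ell(u^*)=\ell^*$ and, with $m^*:=\m(\mu^{u^*})$,
\[
 \Lambda\big(u^*+s(\bar u-u^*),m^*\big)\leq\ell^*-\mathfrak g\,s,\qquad0\leq s\leq s_0.
\]

This says that a social optimum fails the first-order condition for being an equilibrium of the classical ergodic Mean Field Game; see \cite{CR} on the discrepancy between the two notions. For instance, suppose that $u^*\pm h\in\U$ and that the derivatives below exist. Optimality of $u^*$ gives $\partial_u\Lambda[h]=-\partial_m\Lambda\big[\partial_u\m(\mu^u)[h]\big]$. Hence (N) holds as soon as the right-hand side, the effect of $h$ through the population, is nonzero.

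\begin{theorem}[Exact order of the value gap]\label{thm:main}
Assume (S), \eqref{eq:weak} and (N). There are $c,C>0$ such that, for all large $T$,
\[
 c\,T^{-1/(d-2)}\leq v_T^{\tL}-v_T^{\tE}\leq C\,T^{-1/(d-2)}.
\]
The lower bound is achieved by feedbacks that are $\vartheta$-Lipschitz for $\W_1$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition \ref{prop:upper}. For the lower bound, let $\eta\in(0,1/4]$. Constants denoted by $C$ do not depend on $\eta$.

\step{1}{A stationary feedback that deviates near the horizon}
By Lemma \ref{lem:basic}(i), there is $M$ such that $Y^\alpha\in\mathcal Y_M$ for every $\alpha\in\A$. Take $\tau_T$ from Theorem \ref{thm:clock}, with this $M$ and $\epsilon=\eta^3$. Let $\chi$ be equal to $0$ on $[0,1-2\eta]$, equal to $1$ on $[1-\eta,+\infty)$, and affine in between. Define
\[
 s_T:=\frac{\vartheta\,\eta}{C_\epsilon\diam\mathds A}\,T^{-q},\qquad
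 \alpha_T(x,\nu):=u^*(x)+s_T\,\chi(\tau_T(\nu))\,\big(\bar u(x)-u^*(x)\big).
\]
For large $T$ we have $s_T\leq s_0$, so $\alpha_T(\cdot,\nu)\in\U$ by convexity. By \eqref{eq:clocklip}, $\alpha_T$ is $\vartheta$-Lipschitz in $\nu$ for $\W_1$. Hence $\alpha_T\in\A$, and \eqref{eq:clock} applies to the closed-loop process $Y^{\alpha_T}$. With $\chi_t:=\chi(\tau_T(\Oc_t[Y^{\alpha_T}]))$, it gives
\begin{equation}\label{eq:chi}
 \E|\chi_t-\chi(t/T)|\leq\eta^2,\qquad0<t\leq T.
\end{equation}

\step{2}{The private gain}
We have $u_t=u^*+s_T\chi_t(\bar u-u^*)$. By (N) and Lemma \ref{lem:basic}(iii),
\[
 \Lambda(u_t,m_t)\leq\ell^*-\mathfrak g\,s_T\chi_t+C|m_t-m^*|.
\]
Moreover, $\frac1T\int_0^T\E\chi_t\,\dd t\geq\eta(1-\eta^2)\geq\eta/2$ by \eqref{eq:chi}.

\step{3}{The cost through the occupation measure}
By \eqref{eq:chi} again,
\[
 \int_0^t\E\chi_s\,\dd s\leq2\eta T\,\mathbf 1_{\{t\geq(1-2\eta)T\}}+\eta^2t,\qquad t\leq T.
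\]
Apply Lemma \ref{lem:resp} with $u=u^*$ and $\zeta_t=s_T\chi_t\diam\mathds A$. The indicator restricts the first term to an interval of length $2\eta T$ on which $t\geq T/2$. Hence
\[
 \frac1T\int_0^T\E|m_t-m^*|\,\dd t\leq C\omega_T+Cs_T\eta^2.
\]

\step{4}{Conclusion}
Lemma \ref{lem:avg} and the two previous steps give
\[
 J_T^{\tE}(\alpha_T)\leq\ell^*-s_T\Big(\frac{\mathfrak g\eta}2-C\eta^2\Big)+C\omega_T.
\]
Fix $\eta$ so that the bracket is positive. Then $s_T$ is a fixed multiple of $T^{-q}$, while $\omega_T=o(T^{-q})$. Therefore
\begin{equation}\label{eq:below}
 v_T^{\tE}\leq\ell^*-cT^{-q}
\end{equation}
for large $T$, and \eqref{eq:L} completes the proof.
\end{proof}

\begin{example}[A scalar linear-quadratic problem with idle coordinates]\label{ex:lq}
Let $d\geq5$, $\mathds A=[-2,2]$, $\m(\mu)=\int x_1\,\mu(\dd x)$, and
\[
 b(x,\mu,a)=-\lambda_0x+ae_1,\qquad f(x,\mu,a)=\tfrac12a^2+\m(\mu),\qquad\lambda_0\geq1+\gamma+2\vartheta.
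\]
Then (S) holds with $\kappa\leq1/2$. Stationarity gives $\ell(u)=\int(u^2/2+u/\lambda_0)\,\dd\mu^u$, which is minimized by $u^*\equiv-1/\lambda_0$. Since $\Lambda((1-s)u^*,m^*)=(1-s)^2/(2\lambda_0^2)+m^*$, Assumption (N) holds with $\bar u\equiv0$.

The value gap is thus of exact order $T^{-1/(d-2)}$. Yet the coordinates $x_2,\dots,x_d$ are uncontrolled Ornstein--Uhlenbeck processes that do not enter the cost. The profit from a late deviation can be seen in the identity $\int_0^Tm_t\,\dd t=\int_0^T\langle Y_t,e_1\rangle\log(T/t)\,\dd t$, whose weight vanishes at $t=T$.
\end{example}

\begin{remark}
For $d\geq5$, $M>0$ and $\epsilon<1/4$, the factor $T^q$ in \eqref{eq:clocklip} cannot be reduced, even if $\W_1$ is replaced by $\W_2$. Indeed, $\mathcal Y_M$ contains a stationary Ornstein--Uhlenbeck process $Z$, and $\E\W_2(\Oc_T[Z],\Oc_{T/2}[Z])\leq CT^{-q}$ by Lemma \ref{lem:frozen}.
\end{remark}

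\section{Transfer of Equilibria between Fixed-Point Games}\label{sec:games}

In the games of \cite[Section 6]{K}, a prescribed flow enters the running cost, while the dynamics and the feedback keep their endogenous measure.

\begin{boxeddefinition}[Approximate equilibria, after \cite{K}]
Let $\star\in\{\tL,\tE\}$ and $\boldsymbol\mu\in C([0,T];\mathscr P_2(\R^d))$. The cost $J_T^\star(\alpha,\boldsymbol\mu)$ is obtained from $J_T^\star(\alpha)$ by putting $\mu_t$ in the second argument of $f$. Set
\begin{gather*}
 \Psi^{\tL}(\alpha):=(\Lw_t[X^\alpha])_{t\leq T},\qquad\Psi^{\tE}(\alpha):=(\E\,\Oc_t[Y^\alpha])_{t\leq T},\\
 \mathbf d_T(\boldsymbol\mu,\boldsymbol\nu)^2:=\frac1T\int_0^T\W_2(\mu_t,\nu_t)^2\,\dd t.
\end{gather*}
A pair $(\alpha,\boldsymbol\mu)$ with $\alpha\in\A$ is an \emph{$(\varepsilon,\delta)$-equilibrium} of the $\star$-game if
\[
 J_T^\star(\alpha,\boldsymbol\mu)\leq\inf_{\alpha'\in\A}J_T^\star(\alpha',\boldsymbol\mu)+\varepsilon,\qquad\mathbf d_T(\boldsymbol\mu,\Psi^\star(\alpha))\leq\delta.
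\]
\end{boxeddefinition}

The $\tE$-game is the One-Player Game. In \cite[Theorem 6.8]{K}, an equilibrium is transferred by keeping the same feedback. One could hope to do better by keeping only the flow and choosing a new feedback. The second part of the next theorem rules this out.

\begin{theorem}[Sharp transfer of equilibria]\label{thm:game}
Assume (S) and \eqref{eq:weak}.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For $T\geq1$, every $(\varepsilon,\delta)$-equilibrium of either game is an $(\varepsilon+CT^{-q},\delta+CT^{-q})$-equilibrium of the other.
\item Suppose also that (N) holds and that $f=F(x)$ depends only on the state. There is $c>0$ with the following property for all large $T$. If $(\alpha,\boldsymbol\mu)$ is an $(\varepsilon,\delta)$-equilibrium of the $\tL$-game and $(\alpha',\boldsymbol\mu)$ is an $(\varepsilon,\delta)$-equilibrium of the $\tE$-game, then $\varepsilon+\delta\geq cT^{-q}$.
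\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:traj}, Lemma \ref{lem:basic}(ii) and $2q<1$,
\[
 \frac1T\int_0^T\E\big[|X_t^\alpha-Y_t^\alpha|^2+\W_2(\Lw_t[X^\alpha],\Oc_t[Y^\alpha])^2\big]\dd t\leq CT^{-2q}.
\]
Hence $|J_T^{\tL}(\alpha,\boldsymbol\mu)-J_T^{\tE}(\alpha,\boldsymbol\mu)|\leq CT^{-q}$ for all $\alpha$ and $\boldsymbol\mu$. By convexity of $\W_2^2$ (see \cite[Lemma A.2]{K}), also $\mathbf d_T(\Psi^{\tL}(\alpha),\Psi^{\tE}(\alpha))\leq CT^{-q}$. These two bounds give the claim.

(ii) Here the costs do not depend on $\boldsymbol\mu$, and $J_t^{\tE}(\alpha')=\int F\,\dd\Psi^{\tE}_t(\alpha')$. By \eqref{eq:below}, there is $c_0>0$ with $v_T^{\tE}\leq\ell^*-4c_0T^{-q}$ for large $T$. We may assume that $\varepsilon\leq c_0T^{-q}$, so that $J_T^{\tE}(\alpha')\leq\ell^*-3c_0T^{-q}$. By \eqref{eq:inst},
\[
 \Big|\frac{\dd}{\dd t}J_t^{\tE}(\alpha')\Big|=\frac1t\big|\E F(Y_t^{\alpha'})-J_t^{\tE}(\alpha')\big|\leq Ct^{-1-q}.
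\]
Thus there is $\eta\in(0,1/2)$, independent of $T$ and $\alpha'$, such that
\[
 \int F\,\dd\Psi_t^{\tE}(\alpha')\leq\ell^*-2c_0T^{-q},\qquad(1-\eta)T\leq t\leq T.
\]
On the same interval, for large $T$, Lemma \ref{lem:basic}(ii) gives
\[
 \int F\,\dd\Psi_t^{\tL}(\alpha)\geq\ell(\alpha)-Ce^{-\lambda(1-\kappa)t}\geq\ell^*-c_0T^{-q}.
\]
Since $F$ is Lipschitz, the two flows are at $\W_2$-distance at least $cT^{-q}$ throughout this interval. Therefore $2\delta\geq\mathbf d_T(\Psi^{\tL}(\alpha),\Psi^{\tE}(\alpha'))\geq c\sqrt\eta\,T^{-q}$.
\end{proof}

\begin{example}[A linear game]\label{ex:game}
Let $d\geq5$, $z=0$, $\mathds A=[0,1]$, $\m(\mu)=\int x_1\,\mu(\dd x)$, and
\[
 b(x,\mu,a)=-\lambda_0x+ae_1+\big(2\m(\mu)-x_1\big)e_2,\qquad f=x_2,\qquad\lambda_0\geq5+\gamma+2\vartheta.
\]
Then (S) holds with $\lambda=\lambda_0-1-\gamma$, $C_m=2$, $C_a=1$ and $\kappa\leq1/2$. The means $\bar x_i(t):=\E\langle X_t^\alpha,e_i\rangle$ start from zero and satisfy $\bar x_1'\geq-\lambda_0\bar x_1$ and $\bar x_2'=-\lambda_0\bar x_2+\bar x_1$. Hence $J_T^{\tL}(\alpha)\geq0=J_T^{\tL}(0)$, and $(0,\Psi^{\tL}(0))$ is an exact equilibrium of the $\tL$-game for every $T$.

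In particular, $\ell^*=0$ is attained by $u^*\equiv0$, with $m^*=0$. For the constant feedback $s$ we have $\Lambda(s,0)=-s/\lambda_0^2$, so (N) holds with $\bar u\equiv1$. By Theorem \ref{thm:game}(ii), no feedback makes this exact equilibrium flow an approximate equilibrium of the One-Player Game with errors $o(T^{-q})$. Also, $J_T^{\tE}(0)=0$. By Theorem \ref{thm:main}, the exact Mean-Field optimizer $\alpha=0$ loses an amount of order $T^{-q}$ in Path-Dependent Control.
\end{example}

\begin{remark}
The drifts in Examples \ref{ex:lq} and \ref{ex:game} have the separable form used in \cite{K}. As $\lambda_0$ increases, their dissipativity and coercivity constants tend to infinity while the other structural constants stay fixed. For large $\lambda_0$, all standing conditions of \cite[Section 6]{K} therefore hold. Consequently, for $d\geq5$, the exponent $\bar\varepsilon/2$ in \cite[Corollaries 6.6 and 6.10, Theorems 6.8 and 6.11]{K} cannot be raised above $1/(d-2)$, however strong the dissipation and however smooth the data.
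\end{remark}

\section{Problems without Mean-Field Interaction}\label{sec:free}

When the data do not depend on the measure, (N) fails and the clock no longer produces a gain of order $T^{-q}$. The occupation measure still carries information on the endpoint of the path. An agent can use it to respond to the state slightly more strongly than the constant $\gamma$ allows. Exact recovery of a Brownian endpoint, even from a projected occupation measure, is studied in \cite{PPPY}. We need a recovery that is stable in $\W_2$.

For $d\geq21$ and large $T$, define
\begin{gather*}
 h_0:=T^{-\frac1{d-4}},\qquad h_1:=T^{-\frac5{d-4}},\qquad h_2:=T^{-\frac8{d-4}},\qquad\rho_j:=\sqrt{h_j}\,\log T,\\
 \Delta_T:=\rho_2\sqrt{h_2/T}=T^{-\frac12-\frac8{d-4}}\log T.
\end{gather*}
We call a path $y\in C([0,T];\R^d)$ \emph{regular} if $y_0=z$ and
\begin{enumerate}[label=\textnormal{(R\arabic*)}]
\item $|y_s-y_v|\leq\rho_j$ whenever $|s-v|\leq h_j$, for $j=0,1,2$;
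\item $|y_s-y_v|>5\rho_j$ whenever $|s-v|>h_{j-1}$, for $j=1,2$.
\end{enumerate}

\begin{lemma}[Stable recovery of the endpoint]\label{lem:endpoint}
Let $d\geq21$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $y,y'$ are regular, $t,t'\in[1,T]$, and $\W_2(\Oc_t[y],\Oc_{t'}[y'])<\Delta_T$, then $|y_t-y'_{t'}|\leq3\rho_0$.
\item For $\lambda>0$, the solution of $\dd Y_t=-\lambda Y_t\dd t+\dd W_t$, $Y_0=z$, is regular with probability tending to one as $T\to+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that a point of $y([0,t])$ is at distance more than $2\rho_2$ from $y'([0,t'])$. By (R1), a mass at least $h_2/T$ must then travel at least $\rho_2$, contrary to the hypothesis. By symmetry, each trace lies within $2\rho_2$ of the other. Choose $s\leq t$ and $s'\leq t'$ with
\[
 |y_s-y'_{t'}|\leq2\rho_2,\qquad|y'_{s'}-y_t|\leq2\rho_2.
\]
Consider the times $v\in[0,s']$ at which $y'_v$ is within $2\rho_2$ of $y([0,s])$, and those at which it is within $2\rho_2$ of $y([s,t])$. These two closed sets cover $[0,s']$ and contain $0$ and $s'$, respectively. By connectedness they have a common point $v$.

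There are thus $s_1\leq s\leq s_2$ with $|y'_v-y_{s_i}|\leq2\rho_2$ for $i=1,2$. Property (R2) gives $s_2-s_1\leq h_1$, and (R1) gives $|y_{s_1}-y_s|\leq\rho_1$. Hence $|y'_v-y'_{t'}|\leq\rho_1+4\rho_2\leq5\rho_1$, and (R2) applied to $y'$ gives $t'-v\leq h_0$. Since $v\leq s'\leq t'$, we get $|y'_{s'}-y'_{t'}|\leq\rho_0$, which proves (i).

(ii) Gaussian maximal inequalities and a union bound show that, with probability tending to one, $\sup_{[0,T]}|Y|\leq\log T$ and $|W_s-W_v|\leq\rho_j/2$ whenever $s,v\leq T$ and $|s-v|\leq h_j$. This implies (R1) for large $T$.

Suppose that (R1) holds and that (R2) fails for some $j$. Then two points $s,v$ of the grid $h_j\mathbb Z\cap[0,T]$ satisfy $v-s\geq h_{j-1}/2$ and $|Y_v-Y_s|\leq7\rho_j$. By \eqref{eq:collision}, this has probability at most
\[
 C\rho_j^d\,h_j^{-2}\,T\big(T+h_{j-1}^{-(d-2)/2}\big)=C(\log T)^d\,h_j^{(d-4)/2}\,T\big(T+h_{j-1}^{-(d-2)/2}\big).
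\]
Since $(d-2)/(d-4)\leq19/17$, this is at most $C(\log T)^dT^{-1/2}$ for $j=1$, and at most $C(\log T)^dT^{-3+95/34}$ for $j=2$. Both tend to zero.
\end{proof}

\begin{theorem}[The best exponent valid in all dimensions]\label{thm:free}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Assume (S), with $B$ and $F$ independent of $m$. In every dimension, for $T\geq2$,
\[
 -C/T\leq v_T^{\tL}-v_T^{\tE}\leq C\sqrt{\log T/T}.
\]
\item For every $d\geq21$ and all $\gamma,\vartheta,\lambda>0$, there is such a problem, with smooth data, for which $v_T^{\tL}-v_T^{\tE}\geq T^{-\frac12-\frac8{d-4}}$ for all large $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $\Lambda(u,m)=\ell(u)\geq\ell^*$, so Lemma \ref{lem:avg} gives $v_T^{\tE}\geq\ell^*-C\sqrt{\log T/T}$. For $u\in\U$ the two costs coincide, so $v_T^{\tE}\leq\ell^*+C/T$. We conclude by \eqref{eq:L}.

(ii) Let $g_0\geq0$ be a nonzero smooth radial function supported in the unit ball, and put $g(x):=g_0(x-2e_1)-g_0(x+2e_1)$. Take
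\[
 b=-\lambda x,\qquad f=-a\,g(x),\qquad\mathds A=[-3\gamma-1,3\gamma+1].
\]
For every feedback, the state is the process $Y$ of Lemma \ref{lem:endpoint}(ii). Its invariant law $\pi$ satisfies $\pi(g)=0$. Let $u^*\in\U$ minimize $\ell(u)=-\pi(ug)$. Subtracting $u^*(0)$ and truncating at $\pm3\gamma$ does not change the cost, because $g$ is supported in $\{|x|\leq3\}$. We may therefore assume that $|u^*|\leq3\gamma$.

Let $\mathcal G_T$ be the set of measures $\Oc_t[y]$ with $y$ regular, $t\in[1,T]$ and $g(y_t)>0$. Define
\[
 D_T(\nu):=\Big(\Delta_T-\inf_{\nu'\in\mathcal G_T}\W_2(\nu,\nu')\Big)^+,\qquad\alpha_T(x,\nu):=u^*(x)+\vartheta D_T(\nu).
\]
For large $T$ we have $\vartheta\Delta_T\leq1$, so $\alpha_T\in\A$, and also $3\rho_0<2$.

Suppose that $Y$ is regular and $t\in[1,T]$. If $g(Y_t)>0$, then $D_T(\Oc_t[Y])=\Delta_T$. If $g(Y_t)<0$, then $Y_t$ is at distance at least $2$ from $\{g>0\}$, and Lemma \ref{lem:endpoint}(i) gives $D_T(\Oc_t[Y])=0$. In all cases $D_T(\Oc_t[Y])\,g(Y_t)=\Delta_T\,g^+(Y_t)$. Since $|D_Tg|\leq C\Delta_T$ everywhere, Lemma \ref{lem:endpoint}(ii) yields
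\[
 J_T^{\tE}(\alpha_T)\leq\ell^*+C/T-\vartheta\Delta_T\big(\pi(g^+)-o(1)\big).
\]
We have $\pi(g^+)>0$ and $8/(d-4)<1/2$. The claim follows from \eqref{eq:L}, the logarithm in $\Delta_T$ absorbing the constants.
\end{proof}

\begin{center}
\textsc{Conclusion}
\end{center}

A law forgets its initial time exponentially fast, whereas an occupation measure keeps a record of its age at the scale $T^{-1/(d-2)}$. Under (S), \eqref{eq:weak} and (N), an optimizing agent converts this record into a gain of the same order. Smoothness of the data does not prevent this, but restricting what the feedback observes does (Proposition \ref{prop:moment}). We have not determined the order of the gap under (N) for $d\leq4$, for degenerate noise, or when the bound on $\kappa$ in \eqref{eq:weak} fails. The exact exponent without interaction in a fixed dimension also remains open.

\appendix

\section{Proofs of the Auxiliary Estimates}\label{app}

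\begin{proof}[\textbf{Proof of Lemma \ref{lem:density}}]
Let $\varphi\in C_c^\infty(\R^d)$ be nonnegative with integral one. Put
\[
 Q(v):=\sup_y\E\varphi(Y_v-y),\qquad S:=\sup_{0<v\leq1}v^{d/2}Q(v)\leq\|\varphi\|_\infty.
\]
It suffices to bound $S$ independently of $\varphi$. Let $\mathsf g_v$ be the density of $W_v$. It\^o's formula for $s\mapsto(\mathsf g_{v-s}*\varphi)(Y_s-y)$ gives
\[
 \E\varphi(Y_v-y)\leq C_dv^{-d/2}+\int_0^v\!\int_{\R^d}|\nabla\mathsf g_{v-s}(x)|\,k_s(x)\,\dd x\,\dd s,
\]
where $k_s(x):=\E[|\beta_s|\varphi(Y_s-y-x)]$. Let $p:=2d$, with conjugate exponent $p'$. We have $\|k_s\|_{L^1}\leq M$. H\"older's inequality gives $k_s(x)^p\leq Q(s)^{p-1}\E[|\beta_s|^p\varphi(Y_s-y-x)]$, so $\|k_s\|_{L^p}\leq MQ(s)^{1-1/p}$.

For $s\leq v/2$, we use $\|\nabla\mathsf g_{v-s}\|_{L^\infty}\leq C_dv^{-(d+1)/2}$. For $s>v/2$, we use $\|\nabla\mathsf g_{v-s}\|_{L^{p'}}=C_d(v-s)^{-3/4}$ and $Q(s)\leq S(v/2)^{-d/2}$. After multiplication by $v^{d/2}$, this yields
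\[
 S\leq C_d(1+M)+C_dMS^{1-1/p}.
\]
Since $S$ is finite, $S\leq C_d(1+M)^p$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:frozen}}]
Write $\mu=\mu^\alpha$, $\bar b=b^\alpha(\cdot,\mu)$ and $\nu=\Oc_t[Z^\alpha]$, and let $(P_s)$ be the semigroup of $Z^\alpha$. Uniformly in $\alpha$, the drift $\bar b$ is Lipschitz, $|\bar b(x)|\leq C(1+|x|)$, and $\langle\bar b(x)-\bar b(y),x-y\rangle\leq-\lambda|x-y|^2$. For $t\leq1$ the claim follows from the second moment bound, so let $t\geq1$.

For $k\in\mathbb Z^d$, let $U_k:=k+[0,1)^d$. We denote by $G_k$ any quantity of the form $Ce^{C|k|}$. The Lyapunov function $e^{c|x|^2}$, with $c<\lambda$, gives $\mu(e^{c|\cdot|^2})\leq C$. Hence
\begin{equation}\label{eq:tails}
 \sum_kG_k\,\mu(U_k)^{1/4}\leq C.
\end{equation}

\step{1}{Transport-entropy inequalities}
Let $\Ent$ denote relative entropy. The invariant law of a diffusion with unit noise and Lipschitz, $\lambda$-dissipative drift satisfies Talagrand's inequality, with a constant depending only on $\lambda$ \cite[Theorem 5.6]{DGW}:
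\begin{equation}\label{eq:T2}
 \W_2(\,\cdot\,,\mu)^2\leq C\Ent(\,\cdot\mid\mu).
\end{equation}
We also need a local version. The measure $\mu$ has a positive continuous density in $W^{1,2}_{\mathrm{loc}}$ that solves the stationary Fokker--Planck equation \cite[Chapter 1]{BKRS}. The constant in Harnack's inequality on a ball of radius $R$ depends only on $d$ and on $R$ times a local bound for $|\bar b|$ \cite[Theorem 8.20]{GT}. Chaining balls of radius $1/(1+|k|)$, we see that the density varies by at most a factor $G_k$ on $U_k$.

Let $Q\subset U_k$ be a cube of side $\delta$, and let $\mu_Q:=\mu(\,\cdot\mid Q)$. The uniform law on $Q$ is a $\delta$-Lipschitz image of the standard Gaussian law, so it satisfies a logarithmic Sobolev inequality with constant $C\delta^2$. By bounded perturbation \cite{HS}, $\mu_Q$ satisfies one with constant $G_k\delta^2$. Such an inequality implies Talagrand's inequality \cite{OV,BGL}, so
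\begin{equation}\label{eq:T2loc}
 \W_2(\,\cdot\,,\mu_Q)^2\leq G_k\,\delta^2\Ent(\,\cdot\mid\mu_Q).
\end{equation}

\step{2}{Variance of the time spent in a cube}
Let $x\in Q\subset U_k$. By comparison with $Z^\alpha$, the diffusion $Z^x$ started from $x$ belongs to $\mathcal Y_M$ with $M=C(1+|x|)$. Lemma \ref{lem:density}, applied on $[(s-1)^+,s]$, gives
\[
 P_s\mathbf 1_Q(x)\leq1\wedge\big(G_k\,\delta^d(1\wedge s)^{-d/2}\big).
\]
The process $Z^x_v+(1-v)(x'-x)$, $0\leq v\leq1$, starts from $x'$, ends at $Z_1^x$, and solves the same equation up to an extra drift bounded by $C|x-x'|$. By Girsanov's theorem and Pinsker's inequality, $P_1\mathbf 1_Q$ is $C$-Lipschitz. Contraction then gives $|P_s\mathbf 1_Q(x)-\mu(Q)|\leq G_ke^{-\lambda s}$ for $s\geq1$. Using the first bound for $s\leq1$, and the geometric mean of the two for $s\geq1$, we find
\[
 \int_0^\infty\big(P_s\mathbf 1_Q(x)-\mu(Q)\big)^+\dd s\leq G_k(\delta^2+\delta^{d/2})\leq G_k\delta^2.
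\]
By stationarity, $\E\nu(Q)=\mu(Q)$ and
\begin{equation}\label{eq:var}
 \Var\nu(Q)\leq G_k\,\delta^2\mu(Q)/t.
\end{equation}

\step{3}{Summation over scales}
Let $\mathcal Q_j$ be the partition into dyadic cubes of side $\delta=2^{-j}$. Put $\nu_j:=\sum_{Q\in\mathcal Q_j}\nu(Q)\mu_Q$ for $j\geq0$, and $\nu_{-1}:=\mu$. Let $\varsigma(x):=x\log x-x+1$ and $e(Q):=\mu(Q)\,\varsigma(\nu(Q)/\mu(Q))$. Since $0\leq\varsigma(x)\leq C|x-1|^{3/2}$, the bound \eqref{eq:var} gives $\E e(Q)\leq G_k(\delta^2/t)^{3/4}\mu(Q)^{1/4}$. By H\"older's inequality,
\begin{equation}\label{eq:entsum}
 \sum_{Q\in\mathcal Q_j,\ Q\subset U_k}\E e(Q)\leq G_k\big(\delta^{2-d}/t\big)^{3/4}\mu(U_k)^{1/4}.
\end{equation}
For $j=0$ we have $\Ent(\nu_0\mid\mu)=\sum_ke(U_k)$, and we apply \eqref{eq:T2}. For $j\geq1$, the measures $\nu_j$ and $\nu_{j-1}$ give the same mass to each $Q'\in\mathcal Q_{j-1}$. When this mass is positive,
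\[
 \nu(Q')\Ent\big(\nu_j(\,\cdot\mid Q')\,\big|\,\mu_{Q'}\big)=\sum_{Q\in\mathcal Q_j,\ Q\subset Q'}e(Q)-e(Q')\leq\sum_{Q\in\mathcal Q_j,\ Q\subset Q'}e(Q),
\]
and we transport inside $Q'$ using \eqref{eq:T2loc}. In both cases, \eqref{eq:entsum} and \eqref{eq:tails} yield
\[
 \|\W_2(\nu_j,\nu_{j-1})\|_2\leq C\,2^{-j}\big(2^{j(d-2)}/t\big)^{3/8}.
\]
For $d\geq5$ we have $3(d-2)/8>1$, so these bounds increase geometrically in $j$. Choose $J\geq0$ with $2^J\leq t^q<2^{J+1}$. Their sum over $0\leq j\leq J$ is at most $C2^{-J}$, and $\W_2(\nu,\nu_J)\leq\sqrt d\,2^{-J}$. The triangle inequality completes the proof.
\end{proof}

\end{document}
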